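\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}
\SetNlSty{textbf}{}{.}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{Simple Deterministic Routing and Sorting\\ on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the congested clique, $n$ nodes communicate in synchronous rounds, and every
edge carries $\BO(\log n)$ bits per round, that is, a constant number of
messages or keys. Lenzen proved that in this model $16$ deterministic rounds
suffice for routing when each node sends and receives at most $n$ messages, and
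that $37$ suffice for sorting $n$ keys per node. We give short, self-contained
proofs of both theorems, for every $n$ and with $8$ rounds each. The routing
proof consists of three applications of one fact: dealing a sorted deck of
cards splits every interval almost evenly. Sorting takes the same five
communication steps and one more lemma. No edge colorings are computed, and no
counts, samples, or splitters are exchanged.
\end{abstract}

\section{Introduction \& Related Work}\label{sec:intro}

A fully connected network of $n$ nodes has enough bandwidth for every node to
send and receive $n$ short messages per round. An algorithm can use this
bandwidth directly only if its traffic is spread evenly over the edges. If a
node has many messages for one destination, it must ask other nodes to relay
them, and it has to choose these relays without knowing what the others are
sending.

Lenzen~\cite{lenzen13} showed that this obstacle costs only a constant number
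of rounds, even without randomization. His routing theorem has become a
standard tool for the congested clique (see e.g.~\cite{jurdzinski18}). It
followed randomized algorithms for routing~\cite{lenzen11} and
sorting~\cite{patt-shamir11}, and a two-round scheme for traffic patterns that
are known to all nodes~\cite{dolev12}. The proof splits the nodes into groups
of size $\sqrt n$. The nodes repeatedly exchange message counts, build
bipartite multigraphs from them, and obtain schedules from K\H{o}nig's edge
coloring theorem. This takes $16$ rounds, and a separate construction is needed
if $n$ is not a square. Sorting takes $37$ rounds, using routing and two levels
of sample sort.

An older way to spread traffic is to sort locally and then distribute the items
round-robin, as one deals cards. It is a deterministic substitute for the
random relays of Valiant and Brebner~\cite{valiant81}, and it underlies
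Leighton's Columnsort~\cite{leighton85} and the mesh algorithms of Kaufmann,
Sibeyn, and Suel~\cite{kaufmann94}. Bader, Helman, and J\'aJ\'a~\cite{bader96}
route by dealing once and then delivering; see~\cite[Section~3.2]{dong26} for a
recent use of this scheme. Every dealer contributes a rounding error, so this
scheme, like Columnsort, is efficient when $p$ processors hold $\Omega(p^2)$
items each. In our setting they hold only $p$.

There are known ways to close this gap. Columnsort can be applied recursively.
Rotatesort, due to Marberg and Gafni~\cite{marberg88}, sorts a square mesh in
sixteen row and column phases, and the clique can transpose an $n\times n$
matrix in one round. Both approaches shrink an unsorted region and then repair
it in further phases. Goodrich's sorting algorithm~\cite{goodrich99} also
covers these parameters, but its model takes routing for granted. Closest to
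our proof is Section~5 of~\cite{lenzen13}, where Lenzen replaces some of his
colorings by round-robin distribution in order to save local computation. This
yields $12$ rounds for routing. Counts and colorings are still used there to
balance the traffic between groups and to make the final delivery.

\subsection*{Contribution}

We show that dealing can do all of the balancing. For every $n$, and with a
constant number of items of $\BO(\log n)$ bits per edge and round, we obtain
the following deterministic algorithms.
\begin{description}
\item[Routing:] If every node has at most $n$ messages to send and at most $n$
to receive, all messages are delivered in $8$ rounds
(Section~\ref{sec:routing}).
\item[Sorting:] If every node has $n$ keys, each node obtains its block of $n$
consecutive keys of the sorted sequence in $8$ rounds
(Section~\ref{sec:sort}).
\end{description}
These statements imply the two main theorems
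of~\cite[Theorems~3.7 and~4.5]{lenzen13}, and their proofs use no outside
results. Each node performs $\BO(n)$ computational steps for routing and
$\BO(n\log n)$ for sorting (Section~\ref{sec:computations}), so the
computationally efficient variants from~\cite{lenzen13} follow as well. The
constants hidden in the bandwidth are given in Section~\ref{sec:size}.

The idea is to deal into $\sqrt n$ piles, and to look at the result only at a
scale where the rounding errors do not matter. When all $n$ nodes deal, the
error is $n$. This is harmless for the traffic between two groups, which should
be about $n$ anyway. When the $\sqrt n$ nodes of one group deal, the error is
$\sqrt n$. This is harmless for the traffic from a node to a group, or to
another node of its own group, because $\BO(\sqrt n)$ such messages can be sent
along fixed paths. Thus nodes never need to coordinate their choices. For
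sorting, the same two estimates let every node locate a given range of global
ranks approximately in its own list. It sends a slightly larger window, and the
receiver trims the excess at positions that depend only on $n$. This makes both
splitters and repair phases unnecessary.

The ingredients have precedents. The groups are Lenzen's, Steps~2 and~3 of our
routing algorithm are essentially his Lemma~5.1, and Steps~4 and~5 run the
scheme of~\cite{bader96} inside a group. Discarding keys that are certainly too
small or too large is familiar from selection~\cite{floyd75,munro80}, and
sending copies of a key to several places from sorting on
meshes~\cite{kaklamanis92}. Our contribution is the combination, in which
nothing else is needed.

\section{Model}\label{sec:model}

We use the model of~\cite{lenzen13}, numbering the nodes $0,\ldots,n-1$. In
every round, each node computes locally and then sends $\BO(\log n)$ bits to
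each node, possibly different bits to different nodes. An \emph{edge} is an
ordered pair of nodes, not necessarily distinct. An \emph{item} is a message or
a key of $\BO(\log n)$ bits. As in~\cite{lenzen13}, an edge may carry a
constant number of items in one round, and a basic operation on $\BO(\log n)$
bits counts as one computational step.

Let $q:=\lceil\sqrt n\,\rceil$ and $N:=q^2$. Since $n\ge (q-1)^2+1$, we have
$2n-N\ge (q-2)^2\ge 0$. We add virtual nodes $n,\ldots,N-1$ that have neither
input nor output, and let node $i$ simulate node $n+i$ if it exists. Each real
edge then serves at most four edges of the larger clique, so the number of
rounds is unaffected. From now on we work with $N$ nodes.

For $a,b\in\{0,\ldots,q-1\}$, we write $(a,b)$ for node $aq+b$ and call it
\emph{member} $b$ of the \emph{group} $W_a=\{aq,\ldots,aq+q-1\}$. Both
coordinates are read modulo $q$.

\section{Routing}\label{sec:routing}

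We begin with the routing task, in the form that allows fewer than $n$ messages
per node.
\begin{problem}[Information Distribution Task]\label{prob:idt}
Every node holds at most $n$ messages of $\BO(\log n)$ bits, each labeled with
its destination. No node is the destination of more than $n$ messages, and
initially a message and its label are known only to its source. All messages
must be delivered.
\end{problem}

\subsection{Two Primitives}

The first primitive moves lists of $\BO(q)$ items along fixed paths. For an
integer $k\geq 1$, a \emph{$k$-packet} is a list of at most $kq$ items, indexed
by $j=0,1,\ldots$

\begin{lemma}[Sending]\label{lemma:send}
With at most $k$ items per edge and round, all nodes can simultaneously
\begin{enumerate}
\item[(i)] send one $k$-packet to each group in $1$ round, such that member
$j\bmod q$ receives item $j$; or
\item[(ii)] send one $k$-packet to each member of their own group in $2$
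rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
A $k$-packet has at most $k$ indices in each residue class modulo $q$, so
in~(i) the items can be sent directly. In~(ii), item $j$ of the packet from
$(a,b)$ to $(a,c)$ takes the path
\[
(a,b)\longrightarrow (j,\,b+c)\longrightarrow (a,c).
\]
Either edge of this path determines $a$, $b$, $c$, and $j\bmod q$. Hence the
relay knows where to forward the item, and no edge carries more than $k$ items
in a round.
\end{proof}

The second primitive is local. The \emph{value} of a message is its
destination, and the value of a key is the key itself. A node \emph{deals} by
sorting the items it holds by value, breaking ties arbitrarily, and putting
item $j$ of the sorted list on pile $j\bmod q$. If it holds at most $kN$ items,
each of the $q$ piles is a $k$-packet.

\begin{lemma}[Dealing]\label{lemma:deal}
Suppose that $p$ nodes deal, and that together they hold $h$ items with values
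in some interval. Then, for each $c\in\{0,\ldots,q-1\}$, their piles with
number $c$ together contain between $h/q-p$ and $h/q+p$ of these items.
\end{lemma}
\begin{proof}
If a node holds $h'$ of these items, they are consecutive in its sorted list,
so each of its piles gets $\lfloor h'/q\rfloor$ or $\lceil h'/q\rceil$ of them.
Sum over the $p$ nodes.
\end{proof}

\subsection{Delivering All Messages}

Algorithm~\ref{algo:route} is the complete routing scheme. Steps~1 and~3 use
Lemma~\ref{lemma:send}(i), and the other steps use Lemma~\ref{lemma:send}(ii).
After each step, a node holds only the items it received in that step.

\begin{algorithm}[ht]
\caption{Routing, as executed by every node.}\label{algo:route}
Deal, and send pile $a$ to group $W_a$, for each $a$.\\
Deal, and send pile $b$ to member $b$ of your group, for each $b$.\\
Send to each group the messages whose destinations lie in that group.\\
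Deal, and send pile $b$ to member $b$ of your group, for each $b$.\\
Send to each member of your group the messages destined for it.
\end{algorithm}

\begin{theorem}\label{theorem:idt}
For every $n$, Problem~\ref{prob:idt} can be solved deterministically in $8$
rounds.
\end{theorem}
\begin{proof}
Step~3 brings every message to the group of its destination, Step~4 keeps it
there, and Step~5 delivers it. We check that only $3$-packets are sent. By
Lemma~\ref{lemma:send}, the algorithm then takes $1+2+1+2+2=8$ rounds.

\emph{Steps~1 and~2.} A node starts with at most $N$ messages, so Step~1 sends
$1$-packets. In this step a node receives at most one message from each node,
so Step~2 sends $1$-packets as well.

\emph{Step~3.} Fix a group $W$. It is an interval of destinations, and at most
$qN$ messages are destined for it. By Lemma~\ref{lemma:deal} with $p=N$, each
group holds at most $qN/q+N=2N$ of them after Step~1. By Lemma~\ref{lemma:deal}
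with $p=q$, each node holds at most $2N/q+q=3q$ of them after Step~2. So Step~3
sends $3$-packets.

\emph{Step~4.} In Step~3, group $W$ receives $N$ packets of total length at
most $qN$. Each member gets at most $\ell/q+1$ messages from a packet of length
$\ell$, hence at most $2N$ in all. So Step~4 sends $2$-packets.

\emph{Step~5.} Fix a node $v$. The at most $N$ messages destined for $v$ are in
its group after Step~3. By Lemma~\ref{lemma:deal} with $p=q$, each member holds
at most $N/q+q=2q$ of them after Step~4. So Step~5 sends $2$-packets.
\end{proof}

\section{Sorting}\label{sec:sort}

For a set $A$ of keys and any key $x$, let $\rk_A(x):=|\{y\in A: y\le x\}|$ be
the \emph{rank} of $x$ in $A$.

\begin{problem}[Sorting]\label{prob:sort}
Every node $i\in\{0,\ldots,n-1\}$ holds $n$ keys of $\BO(\log n)$ bits from a
totally ordered set. It must learn the keys of ranks $in+1,\ldots,in+n$ among
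all $n^2$ keys.
\end{problem}
We take the keys to be distinct, breaking ties by their initial node and
position. A node with fewer than $n$ keys can add dummy keys that exceed all
real ones.

\subsection{Selecting a Range of Ranks}

Keys carry no destinations, so we need a substitute for Steps~3 and~5 of
Algorithm~\ref{algo:route}. For an integer $e\ge0$, call a partition of a set
$X$ of keys into $m$ parts \emph{$e$-balanced} if
\[
\bigl|\rk_L(x)-\rk_X(x)/m\bigr|\le e
\qquad\text{for every part $L$ and every $x\in X$.}
\]
In such a partition, a range of global ranks can be found in the same short
window of every part.

\begin{lemma}[Windows]\label{lemma:window}
Consider an $e$-balanced partition of $X$ into $m$ parts. Let $r$ be an integer
and $s:=\max\{0,\lfloor r/m\rfloor-e\}$. From each part $L$ take the keys whose
rank in $L$ lies in $\{s+1,\ldots,s+q+2e\}$, and let $Y$ be the set of all keys
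taken. Then every $x\in X$ with $r<\rk_X(x)\le r+mq$ satisfies
\[
x\in Y\qquad\text{and}\qquad \rk_Y(x)=\rk_X(x)-ms.
\]
\end{lemma}
\begin{proof}
For every part $L$, balance gives
\[
\lfloor r/m\rfloor-e<\rk_L(x)\le r/m+q+e<s+q+2e+1.
\]
As $\rk_L(x)$ is a nonnegative integer, $s\le\rk_L(x)\le s+q+2e$. Hence exactly
$\rk_L(x)-s$ of the keys taken from $L$ are at most $x$, and summing over the
parts gives the formula. For the part containing $x$ we also have
$\rk_L(x)\ge 1$, so $\rk_L(x)>s$ and $x$ is taken.
\end{proof}

\subsection{Sorting by Two Selections}

We apply Lemma~\ref{lemma:window} once to select keys for a group, and once to
select keys for a node. For each group $W_a$ and each node $i\in W_a$ with
$i<n$, define
\[
s_a:=\max\Bigl\{0,\Bigl\lfloor \frac{aqn}{N}\Bigr\rfloor-2q\Bigr\},\qquad
r_i:=in-Ns_a,\qquad
t_i:=\max\Bigl\{0,\Bigl\lfloor \frac{r_i}{q}\Bigr\rfloor-q\Bigr\}.
\]
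These numbers do not depend on the input. In Algorithm~\ref{algo:sort}, a
\emph{local rank} is a rank among the keys that the node currently holds, and
local ranks that do not occur are skipped. The windows overlap, so a key may be
copied to several receivers.

\begin{algorithm}[ht]
\caption{Sorting, as executed by every node.}\label{algo:sort}
Deal, and send pile $a$ to group $W_a$, for each $a$.\\
Deal, and send pile $b$ to member $b$ of your group, for each $b$.\\
Send to each group $W_a$ the keys of local ranks $s_a+1,\ldots,s_a+5q$.\\
Deal, and send pile $b$ to member $b$ of your group, for each $b$.\\
Send to each node $i<n$ of your group the keys of local ranks
$t_i+1,\ldots,t_i+3q$.\\
If you are node $i<n$, output the keys of local ranks
$r_i-qt_i+1,\ldots,r_i-qt_i+n$.
\end{algorithm}

\begin{theorem}\label{theorem:sort}
For every $n$, Problem~\ref{prob:sort} can be solved deterministically in $8$
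rounds.
\end{theorem}
\begin{proof}
As before, Steps~1 and~2 send $1$-packets. Step~3 sends $5$-packets and thus
leaves at most $5N$ keys at each node. So Step~4 sends $5$-packets, and Step~5
sends $3$-packets. By Lemma~\ref{lemma:send}, the algorithm takes $8$ rounds.

Let $X$ be the set of all keys. Let $G$ be the set held by a group after
Step~1, and $L$ the set held by one of its members after Step~2. For any key
$x$, Lemma~\ref{lemma:deal}, applied to the interval of values up to $x$, gives
\[
|\rk_G(x)-\rk_X(x)/q|\le N\qquad\text{and}\qquad
|\rk_L(x)-\rk_G(x)/q|\le q.
\]
Therefore $|\rk_L(x)-\rk_X(x)/N|\le 2q$. That is, after Step~2 the $N$ nodes
hold a $2q$-balanced partition of $X$.

Now fix a node $i\in W_a$ with $i<n$, fix $j\in\{1,\ldots,n\}$, and let $x$ be
the key with $\rk_X(x)=in+j$. Let $Y$ be the set that $W_a$ receives in Step~3.
Since $aqn<in+j\le aqn+Nq$, Lemma~\ref{lemma:window} with
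$(m,e,r)=(N,2q,aqn)$ shows that $x\in Y$ and
\[
\rk_Y(x)=in+j-Ns_a=r_i+j.
\]
By Lemma~\ref{lemma:deal}, after Step~4 the $q$ members of $W_a$ hold a
$q$-balanced partition of $Y$. Since $j\le q^2$, Lemma~\ref{lemma:window} with
$(m,e,r)=(q,q,r_i)$ shows that node $i$ receives $x$ in Step~5, and that $x$
then has local rank $r_i+j-qt_i$. So $x$ is the $j^{th}$ key that node $i$
outputs.
\end{proof}

The variant in which equal keys share an index follows by Lenzen's
reduction~\cite[Corollary~4.6]{lenzen13}, which we include for completeness.
\begin{corollary}\label{coro:sort}
Given $n$ keys per node, possibly with repetitions, every node can learn the
ranks of its input keys among the distinct key values deterministically in $17$
rounds.
\end{corollary}
\begin{proof}
Sort the keys, tagged with their initial node and position. In one round, every
node tells all nodes its smallest value, its largest value, and its number of
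distinct values. The nodes holding a given value are consecutive, so these data
reveal which values are counted more than once. Each node can therefore compute
the required ranks of the keys it now holds. It returns them to the initial
nodes by Theorem~\ref{theorem:idt}.
\end{proof}

\section{Local Computations and Memory Requirements}\label{sec:computations}

The algorithms are efficient as they stand.
\begin{corollary}
Each node performs $\BO(n)$ computational steps in Algorithm~\ref{algo:route}
and $\BO(n\log n)$ in Algorithm~\ref{algo:sort}. Both algorithms use
$\BO(n\log n)$ bits of memory per node.
\end{corollary}
\begin{proof}
A node receives a constant number of items per edge and round, so it always
holds $\BO(n)$ items. It sorts them a constant number of times, and otherwise
does a constant amount of index arithmetic per item and per edge. Messages are
sorted by destination only, which bucket sort does in $\BO(n)$ steps. For keys,
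use merge sort.
\end{proof}

\section{Varying the Bandwidth}\label{sec:size}

Our proofs give the following bounds on the number of items per edge in the
eight rounds.
\begin{center}
\begin{tabular}{l|cccccccc|c}
round & 1&2&3&4&5&6&7&8& sum\\\hline
routing & 1&1&1&3&2&2&2&2& 14\\
sorting & 1&1&1&5&5&5&3&3& 24
\end{tabular}
\end{center}
These bounds hold on the real edges if $n$ is a square. For other $n$, the
simulation from Section~\ref{sec:model} multiplies them by at most four, and
two extra bits per item identify the simulated edge.

A round with $k$ items per edge can be replaced by $k$ rounds with one item per
edge. Hence, if $n$ is a square and an edge may carry only a single item per
round, routing takes $14$ rounds and sorting takes $24$. For all other $n$, the
bounds under this stricter convention are $56$ and $96$ rounds.

\end{document}
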